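# Classification of Nonparametric Regression Functions in Panels with Comoving Regressors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the classification of regression curves in a panel with individual and time fixed effects depends on cross-sectional independence. The $n$ regressors are shifted copies, modulo one, of a common uniform factor, perturbed by independent noise of size $\delta$. The number $n$ is fixed, and regressors and errors are i.i.d. over $T$ periods. For $\delta=0$ and almost all shifts, a partition into $K$ classes, $2\le K<n$, is identified for all smooth curves if and only if $n\ge 2K$. For every $\delta\in[0,1]$ and all shifts outside a set of arbitrarily small measure, we determine the minimax $L_2$-separation needed to recover the classes. With twice differentiable curves and $\delta=0$, it is $T^{-1/3}$, $T^{-2/5}$ and $T^{-3/7}$ for $n=2K$, $2K+1$ and $2K+2$. From $n=2K+3$ on, it equals the rate $T^{-4/9}$ for independent regressors. One estimator attains all these rates without knowing $K$, $\delta$ or the shifts.

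**Key words:** Classification of regression curves; cross-sectional dependence; Diophantine approximation; minimax separation; time fixed effects.

**AMS 2010 subject classifications:** 62G08; 62C20; 62H30.

## 1 Introduction

A common way to classify the individuals of a panel is to estimate a regression curve for each of them and then to cluster the estimates. With time fixed effects, the first step requires a comparison across individuals, which is easy to justify when they are independent. Regressors, however, often move together, and the time effects then absorb part of the signal. This paper quantifies what that costs in a family of designs running from independence to perfect dependence.

We use the model of Vogt and Linton (2015),
$$Y_{it}=m_i(X_{it})+\alpha_i+\gamma_t+\varepsilon_{it},\qquad 1\le i\le n,\quad 1\le t\le T. \tag{1.1}$$
The fixed effects $\alpha_i$ and $\gamma_t$ may depend on the regressors in any way. There is an unknown partition $G=\{G_1,\dots,G_{K_0}\}$ of $\{1,\dots,n\}$ with $m_i=g_k$ for $i\in G_k$.

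Vogt and Linton estimate $G$ consistently, for fixed or diverging $n$, when the series $(X_{it},\varepsilon_{it})_t$ are independent across $i$. In their Section 7.1, they note that independence can be dropped in a fixed design model without $\gamma_t$, whereas their treatment of $\gamma_t$ needs some restriction on the dependence. We ask whether this restriction belongs to the method or to the problem.

To answer this, we give the regressor a two-way structure like that of the error:
$$X_{it}=(a_i+F_t+\delta U_{it})\bmod 1. \tag{1.2}$$
The variables $F_t$ and $U_{it}$ are independent and uniform on $[-\frac12,\frac12]$, the shifts $a=(a_1,\dots,a_n)\in[0,1)^n$ are non-random, and $0\le\delta\le1$. Each regressor is i.i.d. uniform over time, so $a$ and $\delta$ affect only the cross-sectional dependence. For $\delta=1$ the regressors are independent, and for $\delta=0$ any one of them determines the others. The latter case arises, for example, when stations at longitudes $a_i$ are sampled at common random instants and $X_{it}$ is the local time of day.

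For $\delta=0$, unrestricted curves $m_i$ are not identified. Adding $\psi(x-a_i)$ to each $m_i(x)$, with $\psi$ of period one, adds the time effect $\psi(F_t)$ to the data. The class structure must therefore supply the identification itself. We show that it does so once there are twice as many individuals as classes. Three further individuals remove the effect of the dependence on the rate altogether.

Table 1 gives the order of the smallest $L_2$-distance between class curves at which exact recovery is possible.

| Number of individuals | Minimax separation for $\delta=0$ | The rate is $T^{-4/9}$ if and only if |
|---|---|---|
| $K<n<2K$ | not identified | $\delta\gtrsim T^{-1/18}$ |
| $n=2K$ | $T^{-1/3}$ | $\delta\gtrsim T^{-1/9}$ |
| $n=2K+1$ | $T^{-2/5}$ | $\delta\gtrsim T^{-1/6}$ |
| $n=2K+2$ | $T^{-3/7}$ | $\delta\gtrsim T^{-2/9}$ |
| $n\ge 2K+3$ | $T^{-4/9}$ | no condition |

*Table 1: Results for $K\ge2$ classes of twice differentiable curves, fixed $n$, i.i.d. periods, and shifts outside a set of small measure (Theorems 3.1 and 3.2).*

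The closest earlier works are the published version of the source paper and its multiscale successor (Vogt and Linton, 2017, 2020). Both estimate individual curves first and admit cross-sectional dependence through the fixed effects. Parametric latent group models are treated by Bonhomme and Manresa (2015), Su et al. (2016) and Dzemski and Okui (2020). Rücker et al. (2026) allow factors in the regressors of additive panel models without latent classes. We know of no earlier identification threshold or separation rate for classes of curves under time effects and comoving regressors.

Several of our ideas have precedents elsewhere. The confounding resembles that of age-period-cohort models; see Holford (1983) and Okubo (2026). The count behind $n\ge2K$ parallels the uniqueness argument for sparse representations in Donoho and Elad (2003). Johnstone and Raimondo (2004) showed that Diophantine approximation governs boxcar deconvolution, and De Canditiis and Pensky (2006) and Pensky and Sapatinas (2011) showed that additional channels help there. Those papers estimate one function through a known operator, whereas we must decide between linear models that nearly intersect. The rate $T^{-4/9}$ and the argument for its lower bound are due to Ingster (1993). Learning a direction on one subsample and testing along it on another follows Kim and Ramdas (2024).

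Section 2 constructs the estimator and Section 3 states the main results. Section 4 treats the number of classes. Section 5 contains extensions, including lower bounds for diverging $n$. The proofs are in the appendices.

## 2 Estimation

We let candidate partitions compete in pairs and keep the smallest one that survives. Write $Y_t$, $X_t$, $\varepsilon_t$ and $m(X_t)=(m_i(X_{it}))_i$ for the $n$-vectors at time $t$. Let $e_j(x)=\exp(2\pi\sqrt{-1}\,jx)$ and $f[j]=\int_0^1 f e_{-j}$, and put $m[j]=(m_i[j])_i\in\mathbb C^n$. A star denotes the conjugate transpose and $\Pi_V$ the orthogonal projection onto $V$.

For a partition $H$ with $|H|$ classes, let $V_H\subseteq\mathbb C^n$ be the space of vectors that are constant on each class. Then $m[j]\in V_G$ for all $j$.

### 2.1 Estimation of the Fourier coefficients

Let $M=\mathbf I-\mathbf 1\mathbf 1^*/n$ and $N=\lfloor T/6\rfloor$. The variables
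$$\widetilde X_r=X_{2r},\qquad \widetilde Y_r=M(Y_{2r}-Y_{2r-1}),\qquad 1\le r\le 3N,$$
are free of the fixed effects. Split the indices $r$ into three blocks $\mathcal B_0,\mathcal B_1,\mathcal B_2$ of size $N$. With $D_{jr}=\operatorname{diag}(e_j(\widetilde X_{1r}),\dots,e_j(\widetilde X_{nr}))$, define
$$\widehat A_j=\frac1N\sum_{r\in\mathcal B_0}D_{jr}^*MD_{jr},\qquad \xi_{j,b}=\frac1N\sum_{r\in\mathcal B_b}D_{jr}^*\widetilde Y_r\quad(b=1,2).$$

For a subspace $V$, let $\widehat\lambda_j(V)=\min\{v^*\widehat A_jv:v\in V,\ |v|=1\}$, and let $\widehat\Gamma_j(V)$ be the Moore–Penrose inverse of $\Pi_V\widehat A_j\Pi_V$. Our estimator of $m[j]$ under the restriction $m[j]\in V$ is
$$\widehat m_{j,b}(V)=\widehat\Gamma_j(V)\,\xi_{j,b}.$$

### 2.2 Estimation of the classes

Let the integer $s\ge1$ be the smoothness of the curves, and put
$$\kappa_d=\frac{sd}{2sd+2}\quad(d\ge0),\qquad J_d=\lceil T^{\kappa_d/s}\rceil\quad(1\le d\le4).$$
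Fix a threshold $\tau\ge1$. For each ordered pair of partitions $(H,H')$ and each $J\in\{J_1,\dots,J_4\}$, set $W=V_H+V_{H'}$. If $\widehat\lambda_j(W)>0$ for $1\le j\le J$, carry out the following steps.

*Step 1:* Fit $H'$ on block $\mathcal B_1$ and record how the fit departs from $H$:
$$\phi_j=(\mathbf I-\Pi_{V_H})\,\widehat m_{j,1}(V_{H'}).$$

*Step 2:* Measure this departure on block $\mathcal B_2$, in a model containing both partitions:
$$S=\operatorname{Re}\sum_{j=1}^J\phi_j^*\,\widehat m_{j,2}(W),\qquad \widehat\sigma^2=\frac1N\sum_{j=1}^J\frac{|\phi_j|^2}{\widehat\lambda_j(W)}.$$

*Step 3:* Reject $H$ if $S>\tau\widehat\sigma$.

Let $\widehat G$ have the fewest classes among the partitions that are never rejected, with ties broken by a fixed rule, and let $\widehat K_0=|\widehat G|$. The partition into singletons is never rejected, so $\widehat G$ exists. The procedure does not use $a$, $\delta$, $K_0$ or the separation of the curves. It searches over all partitions and is meant for fixed $n$.

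## 3 Asymptotics

### 3.1 Assumptions

**(A1)** The regressors follow (1.2).

**(A2)** The vectors $(X_t,\varepsilon_t)$ are i.i.d. over $t$, with $\mathbb E[\varepsilon_{it}\mid X_t]=0$ and $\mathbb E[\varepsilon_{it}^2\mid X_t]\le1$. The fixed effects are arbitrary random variables.

**(A3)** Each $g_k$ lies in the set $\mathcal F_s$ of functions $g\in C^s[0,1]$ with $\int_0^1g=0$ and $\max_{0\le p\le s}\|g^{(p)}\|_\infty\le1$. Moreover, $\|g_k-g_l\|_2\ge\rho$ for $k\ne l$.

For given $a$ and $\delta$, let $\mathcal P_K(\rho)$ be the set of models satisfying (A1)–(A3) with $K_0=K$. Define $\mathcal P_{\le K}(\rho)$ in the same way with $K_0\le K$.

The upper bounds allow any cross-sectional dependence of the errors that is compatible with (A2). The lower bounds use only infinitely differentiable curves and i.i.d. standard normal errors that are independent of the regressors. These models satisfy conditions (C1)–(C3) of Vogt and Linton (2015), except for the independence of the regressors across $i$.

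### 3.2 Main results

The first theorem concerns classes at a fixed distance from each other.

**Theorem 3.1.** *Let $2\le K<n$.*

*(i) Suppose that $n<2K$, $\delta=0$ and the shifts are distinct. For some $\rho>0$, there are two models in $\mathcal P_K(\rho)$ that have different partitions and give the data the same distribution for every $T$.*

*(ii) Suppose that $n\ge2K$ and take $\tau=\log T$. For Lebesgue almost every $a$ and every $\rho>0$,*
$$\sup_{0\le\delta\le1}\ \sup_{\mathcal P_{\le K}(\rho)}\mathbb P(\widehat G\ne G)\to0\qquad(T\to\infty).$$

We next let the separation shrink. With $1/0=\infty$, define
$$\rho_T(d,\delta)=\max\Big\{T^{-\frac{2s}{4s+1}},\ \min\Big(T^{-\frac{sd}{2sd+2}},\ T^{-\frac12}\delta^{-\frac1{d+1}}\Big)\Big\}. \tag{3.1}$$
The first two powers of $T$ are $T^{-\kappa_4}$ and $T^{-\kappa_d}$.

**Theorem 3.2.** *Let $2\le K<n$, $d=\max(n-2K+1,0)$ and $0<\eta<1/4$. There are positive constants $c,C,\tau,T_0$, depending only on $n,s,\eta$, with the following property. For each $T\ge T_0$ and $\delta\in[0,1]$, there is a set of shifts $a$ of Lebesgue measure at least $1-\eta$ on which*
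$$\inf_{\widetilde G}\ \sup_{\mathcal P_K(c\rho_T(d,\delta))}\mathbb P(\widetilde G\ne G)\ge\frac12-\eta, \tag{3.2}$$
$$\sup_{\mathcal P_{\le K}(C\rho_T(d,\delta))}\mathbb P(\widehat G\ne G)\le\eta. \tag{3.3}$$
*The infimum is over all estimators, including those that know $K$, $a$ and $\delta$.*

Table 1 is the case $s=2$. The thresholds $2K$ and $2K+3$ are the same for every $s$.

Here is an informal reading of (3.1) for $\delta=0$. At frequency $j$, the time effects absorb the direction
$$z_j=(e_{-j}(a_1),\dots,e_{-j}(a_n))^\top.$$
Two partitions $G$ and $H$ are hard to distinguish when $z_j$ is close to $V_G+V_H$, whose codimension can be as small as $d$. Among the first $J$ frequencies, the closest approach is then of order $J^{-1/d}$. A wave of frequency $J$ can have amplitude $J^{-s}$, and it stays hidden if $J^{-s-1/d}\lesssim T^{-1/2}$. The largest hidden amplitude is thus $T^{-\kappa_d}$.

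The set of shifts in Theorem 3.2 may depend on $T$ and $\delta$. Some shifts must be excluded, since ties among them can destroy identification however large $n$ is (Proposition 5.1).

Step 1 matters at the boundary $n=2K+3$. A quadratic test of the kind used in inverse problems (Laurent et al., 2012) would involve $\sum_j\widehat\lambda_j(W)^{-2}$, for which our argument loses a logarithm. Fitting the smaller model $H'$ replaces one of the two factors by $\widehat\lambda_j(V_{H'})^{-1}$. Lemma B.4 shows that this removes the loss.

## 4 Estimating the Number of Classes $K_0$

Counting the classes requires exactly one individual fewer than finding them.

**Theorem 4.1.** *Let $3\le K\le n$, $d'=\max(n-2K+2,0)$ and $0<\eta<1/4$. There are positive constants $c,C,\tau,T_0$, depending only on $n,s,\eta$, such that for each $T\ge T_0$ and $\delta\in[0,1]$, on a set of shifts of measure at least $1-\eta$,*
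$$\inf_{\widetilde K}\sup_{\mathcal P_{\le K}(c\rho_T(d',\delta))}\mathbb P(\widetilde K\ne K_0)\ge\frac12-\eta,\qquad \sup_{\mathcal P_{\le K}(C\rho_T(d',\delta))}\mathbb P(\widehat K_0\ne K_0)\le\eta.$$

For instance, take $s=2$, $\delta=0$ and $n=2K-1$. The number of classes can then be recovered at separation of order $T^{-1/3}$, although the classes themselves need not be identified.

## 5 Extensions

### 5.1 Diverging cross-sections

The loss is not confined to small panels or small classes. It also occurs when many individuals share a few shifts.

**Proposition 5.1.** *Let $2\le K<q$, $d=\max(q-2K+1,0)$ and $n=\ell q$, where $\ell\ge1$ may depend on $T$. Suppose that each of $a_1,\dots,a_q$ is the shift of $\ell$ individuals, and consider only models whose classes all have at least $n/q$ members. On a set of $(a_1,\dots,a_q)$ of measure at least $1-\eta$, the bound (3.2) holds at separation*
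$$c\,\min\big\{(\ell T)^{-\kappa_d},\ (\ell T)^{-1/2}\delta^{-1/(d+1)}\big\},$$
*where $c>0$ depends only on $q,s,\eta$. If $q<2K$, $\delta=0$ and $a_1,\dots,a_q$ are distinct, the conclusion of Theorem 3.1(i) holds.*

Thus no estimator extends Theorems 3.1 and 3.2 of Vogt and Linton (2015) to arbitrary cross-sectional dependence, whether $n$ is fixed or diverging. We do not claim matching upper bounds for diverging $n$.

### 5.2 Generic curves

The threshold $2K$ concerns identification for all curves. For generic curves and almost every $a$, it is enough that $n\ge K+2$.

To see this, let $\delta=0$ and suppose that two models with $K$ classes and partitions $G\ne H$ give the same distribution. By Lemma B.1, $m[1]\in V_G\cap(V_H+\mathbb Cz_1)$. If this intersection were all of $V_G$, then $V_G+V_H=V_H+\mathbb Cz_1$ would contain $z_1$ and have dimension at most $K+1<n$. By (B.2), this happens only for a null set of shifts. Hence $G$ is identified unless $m[1]$ lies in one of finitely many proper subspaces of $V_G$.

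## Appendix A

Constants $c,C$ may change from line to line and depend only on $n$ and $s$ unless indicated. Let $A_j=\mathbb E\widehat A_j$, and define $\lambda_j(V)$ and $\Gamma_j(V)$ from $A_j$ as their estimates were defined from $\widehat A_j$. Let $\mathcal V$ be the finite family of spaces $V_H+V_{H'}$. For $V\subseteq W$, put
$$\Xi_J(V,W)=\max_{1\le j\le J}\frac1{\lambda_j(W)}+\Big(\sum_{j=1}^J\frac1{\lambda_j(V)\lambda_j(W)}\Big)^{1/2}\in(0,\infty].$$
The auxiliary lemmas are proved in Appendix B.

### An error bound for the procedure

**Proposition A.1.** *Assume (A1)–(A3) and $T\ge6$. Let $\mathcal H$ be a set of partitions, each of which puts two members of different classes of $G$ into one class. Let $J\in\{J_1,\dots,J_4\}$ satisfy $J\ge C_0\rho^{-1/s}$, with $C_0$ from Lemma B.3. The probability that $G$ is rejected, or that some $H\in\mathcal H$ is never rejected, is at most*
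$$C\Big(\frac{J_4}T+\frac1\tau+\frac{\tau^3}{T\rho^2}\max_{H\in\mathcal H}\Xi_J(V_G,V_G+V_H)\Big). \tag{A.1}$$
*If $\mathcal H$ is empty, the last term and the condition on $J$ are omitted.*

**Proof.** The event $\mathcal A$ of Lemma B.2 fails with probability at most $C(J_4/T+1/\tau)$. We work on $\mathcal A$ and write $\mathbb E_0,\mathbb P_0$ for conditioning on block $\mathcal B_0$.

Consider first any test of the true partition $H=G$. Then $\phi_j^*m[j]=0$ and $m[j]\in W$, so that
$$S=\operatorname{Re}\sum_j\phi_j^*\big(\widehat m_{j,2}(W)-m[j]\big).$$
Given blocks $\mathcal B_0$ and $\mathcal B_1$, Lemma B.2 bounds the second moment of $S$ by $C\tau\widehat\sigma^2$. The test therefore rejects with probability at most $C/\tau$. The number of such tests depends only on $n$.

Now let $H\in\mathcal H$ and consider its test against $H'=G$ with cut-off $J$. Put $\mu_j=(\mathbf I-\Pi_{V_H})m[j]$ and $L=\sum_{j=1}^J|\mu_j|^2$. Choose $i,l$ in one class of $H$ but in different classes of $G$. Then $|\mu_j|^2\ge|m_i[j]-m_l[j]|^2/2$, and Lemma B.3 gives $L\ge\rho^2/8$.

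Let $x=\Xi_J(V_G,W)/(NL)$. We may assume $x\le1$, since (A.1) is otherwise trivial. By Lemma B.2, the test is carried out and $\mathbb E_0|\phi_j-\mu_j|^2\le C\tau/(N\lambda_j(V_G))$. Hence
$$\mathbb E_0\widehat\sigma^2\le\frac CN\sum_{j=1}^J\frac{|\mu_j|^2}{\lambda_j(W)}+\frac{C\tau}{N^2}\sum_{j=1}^J\frac1{\lambda_j(V_G)\lambda_j(W)}\le C\tau xL^2.$$
Since $\phi_j^*m[j]=\phi_j^*\mu_j$, we also have
$$S-L=\operatorname{Re}\sum_j\mu_j^*\big(\widehat m_{j,1}(V_G)-m[j]\big)+\operatorname{Re}\sum_j\phi_j^*\big(\widehat m_{j,2}(W)-m[j]\big).$$
Apply Lemma B.2 to both sums, conditioning on $\mathcal B_1$ for the second, and use $\lambda_j(V_G)\ge\lambda_j(W)$. This yields
$$\mathbb E_0(S-L)^2\le C\tau xL^2+C\tau\,\mathbb E_0\widehat\sigma^2\le C\tau^2xL^2.$$
By Markov's inequality,
$$\mathbb P_0(S\le\tau\widehat\sigma)\le\mathbb P_0(|S-L|\ge L/2)+\mathbb P_0(\tau\widehat\sigma\ge L/2)\le C\tau^3x.$$
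Summing over $H$ proves (A.1). □

### Two nearly indistinguishable models

Split $\{1,\dots,n\}$ into sets $I_0,I_1,I_2,I_3$ with $1\in I_0$ and $I_1\neq\emptyset$. Let the integer $j\ge1$ and the amplitude $\theta>0$ satisfy
$$2\theta(2\pi j)^s\le1,\qquad\theta\le1/(21n). \tag{A.2}$$
Put $\psi_i(x)=\theta\cos(2\pi j(x-a_i))$ and $h_i(x)=\frac i{2n}(x-\frac12)$. Define two vectors of curves $m$ and $\bar m$ as follows.

| | $i\in I_0$ | $i\in I_1$ | $i\in I_2$ | $i\in I_3$ |
|---|---|---|---|---|
| $m_i$ | $\psi_1$ | $\psi_i$ | $\psi_1$ | $h_i+\psi_i$ |
| $\bar m_i$ | $0$ | $0$ | $\psi_1-\psi_i$ | $h_i$ |

All these curves lie in $\mathcal F_s$ by (A.2). Let
$$\vartheta=\min\big\{|\sin(\pi j(a_i-a_l))|:\ i\ne l,\ \ i,l\in\{1\}\cup I_1\cup I_2\big\}.$$
We have $\|\psi_i-\psi_l\|_2=\sqrt2\,\theta|\sin(\pi j(a_i-a_l))|$. The functions $0,h_1,\dots,h_n$ are at mutual distance at least $1/(7n)\ge3\theta$. If $\vartheta>0$, both vectors therefore have separation at least $\theta\vartheta$, and their partitions are as follows:

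- Under $m$, the set $I_0\cup I_2$ is one class and all other individuals are singletons.
- Under $\bar m$, the set $I_0\cup I_1$ is one class and all other individuals are singletons.

We use two choices of sizes.

**(P)** For $2\le K<n$, let $k=\min(K-1,n-K)$, $|I_1|=|I_2|=k$ and $|I_3|=K-1-k$. The partitions differ, both have $K$ classes, and $|I_0|=d+1$.

**(N)** For $3\le K\le n$, let $k=\min(K-1,n-K+1)$, $|I_1|=k$, $|I_2|=k-1$ and $|I_3|=K-1-k$. The partitions have $K$ and $K-1$ classes, and $|I_0|=d'+1$.

Take i.i.d. standard normal errors independent of the regressors, $\alpha_i=0$ and $\gamma_t=-n^{-1}\sum_im_i(X_{it})$. Then $Y_t=Mm(X_t)+\varepsilon_t$. Do the same for $\bar m$, and call the two laws of the data $P$ and $\bar P$.

The difference $m_i-\bar m_i$ equals $\psi_1$ on $I_0$ and $\psi_i$ elsewhere. Write $\langle x\rangle$ for the distance from $x$ to $\mathbb Z$. By (1.2), for every $i$,
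$$\big|(m_i-\bar m_i)(X_{it})-\theta\cos(2\pi jF_t)\big|\le2\pi\theta\Big(\max_{l\in I_0}\langle j(a_l-a_1)\rangle+j\delta\Big).$$
As $M$ is a projection with $M\mathbf 1=0$, the Kullback–Leibler divergence satisfies
$$\mathrm{KL}(P,\bar P)=\frac T2\,\mathbb E|M(m-\bar m)(X_t)|^2\le2\pi^2nT\theta^2\Big(\max_{l\in I_0}\langle j(a_l-a_1)\rangle+j\delta\Big)^2. \tag{A.3}$$

### Proof of Theorem 3.1

(i) Use (P) with $j=1$ and any $\theta$ satisfying (A.2). Here $I_0=\{1\}$ and $\vartheta>0$, and the right-hand side of (A.3) is zero.

(ii) Let $\mathcal H=\{H\ne G:|H|\le K_0\}$. A proper refinement of $G$ has more than $K_0$ classes, so Proposition A.1 applies to $\mathcal H$, and (A.1) bounds $\mathbb P(\widehat G\ne G)$.

Both $V_G$ and $V_H$ contain $\mathbf 1$. Hence $W=V_G+V_H$ has dimension at most $2K-1<n$. By (B.2) and the Borel–Cantelli lemma, for almost every $a$ there is $c(a)>0$ such that $\operatorname{dist}(z_j,W)\ge c(a)j^{-5/4}$ for all $j\ge1$ and all such $W$.

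Lemma B.1 now gives $\Xi_J(V_G,W)\le C(a)J^3$ for every $\delta$. Take $J=J_1$, which diverges and is at most $2T^{1/4}$. Since $J_4\le2T^{2/5}$, the bound (A.1) tends to zero. □

### Proof of Theorem 3.2

Write $\rho_T=\rho_T(d,\delta)$. To measure sets of shifts, we treat $a$ as uniform on $[0,1)^n$. Each of (3.3) and (3.2) is proved outside a set of measure $\eta/2$.

**Proof of (3.3).** Let $\rho=R\rho_T$ with $R>\max(2,C_0^s)$, and take $\mathcal H$ as in the preceding proof. If $\rho_T=1$, then $\rho>2$ forces $K_0=1$. In that case $\mathcal H$ is empty and (A.1) suffices.

Otherwise, we choose $J\in\{J_1,\dots,J_4\}$ such that
$$J\ge\rho_T^{-1/s},\qquad \sqrt J+\min\{J^{2/d},\delta^{-2/(d+1)}\}\le CT\rho_T^2, \tag{A.4}$$
where $J^{2/0}=\infty$. Note that $J_p^{2/p}\le4T^{1-2\kappa_p}$ for $1\le p\le4$. There are two cases.

- If $1\le d\le3$ and $\rho_T=T^{-\kappa_d}$, then $J=J_d$ satisfies (A.4).
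- In the remaining cases, either $d\ge4$ or $\rho_T\ge T^{-1/2}\delta^{-1/(d+1)}$. Since $\rho_T\ge T^{-\kappa_4}$, the choice $J=J_4$ satisfies (A.4).

If $d\ge1$, the space $V_G+V_H$ has codimension at least $d$, and $V_G$ has codimension at least $n-K=d+K-1\ge d+1$. Thus Lemma B.4 applies for every $d\ge0$ to each of the finitely many pairs $(G,H)$. Outside a set of shifts of measure $\eta/2$, it gives $\Xi_J(V_G,V_G+V_H)\le C_\eta T\rho_T^2$ for all of them.

Moreover, $J\ge R^{1/s}\rho^{-1/s}\ge C_0\rho^{-1/s}$. Hence (A.1) is at most
$$C(J_4/T+1/\tau)+C_\eta\tau^3/R^2.$$
Choose first $T_0$ and $\tau$, and then $R$, sufficiently large. □

**Proof of (3.2).** It suffices to treat the two terms of the maximum in (3.1) separately. We use the fact that every test between two laws at total variation distance at most $2\eta$ has error probability at least $\frac12-\eta$ under one of them.

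*The second term.* Use (P), and set
$$u=\max\{T^{-1/(2sd+2)},\delta^{1/(d+1)}\},\qquad\theta=\frac{c_1}{u\sqrt T}=c_1\min\{T^{-\kappa_d},T^{-1/2}\delta^{-1/(d+1)}\}.$$
There is an integer $1\le j\le u^{-d}$ with $\max_{l\in I_0}\langle j(a_l-a_1)\rangle\le u$. For $d=0$, take $j=1$. For $d\ge1$, this is Dirichlet's box argument. Place cubes of side $u$ in the $d$-torus at the points $p(a_l-a_1)_{l\in I_0\setminus\{1\}}$, for integers $0\le p\le u^{-d}$. Their total volume exceeds one, so two overlap, and the difference of their indices works. Let $j$ be the smallest integer with the stated property.

By the choice of $u$, we have $j\delta\le u$ and $\theta j^s\le c_1T^{-1/2}u^{-sd-1}\le c_1$. Thus (A.2) holds for small $c_1$, and (A.3) gives $\mathrm{KL}(P,\bar P)\le8\pi^2nc_1^2$. By Pinsker's inequality, the total variation distance is at most $2\eta$ for small $c_1$.

It remains to check the separation. The integer $j$ is a function of $((a_l-a_1)\bmod1)_{l\in I_0}$. This vector is independent of $(a_i)_{i\in\{1\}\cup I_1\cup I_2}$. Each difference $j(a_i-a_l)$ in the definition of $\vartheta$ is therefore uniform modulo one. It follows that $\vartheta\ge\eta/n^2$ outside a set of measure $\eta/2$. For these shifts, both models lie in $\mathcal P_K(\theta\eta/n^2)$.

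*The first term.* This is Ingster's argument, and it holds for every $a$. Take standard normal errors as above and set all fixed effects to zero. Fix a smooth function $\Psi$ with compact support in $(0,1)$, $\int\Psi=0$ and $\int\Psi^2=1$. With $J=J_4$, $\theta=c_2J^{-s}$ and $\omega\in\{-1,1\}^J$, let
$$f_\omega(x)=\theta\sum_{p=1}^J\omega_p\Psi(Jx-p+1).$$
For small $c_2$, we have $f_\omega\in\mathcal F_s$ and $\|f_\omega\|_2=\theta\ge c_22^{-s}T^{-\kappa_4}$.

Let $Q_0$ be the law of the data when the last $K-2$ individuals have the curves $h_i$ and the others have the zero curve. For $i=1,2$, let $Q_i$ be the uniform mixture over $\omega$ of the laws obtained by giving individual $i$ the curve $f_\omega$ instead. For small $c_2$, the components of $Q_1$ and $Q_2$ lie in $\mathcal P_K(\theta)$. The two mixtures have different partitions, because $n-K+2\ge3$.

Let $\omega,\omega'$ be independent uniform sign vectors. Using $e^x\le1+x+x^2$ for $|x|\le1$ and $\cosh x\le e^{x^2/2}$, we obtain
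$$1+\chi^2(Q_i,Q_0)=\mathbb E\Big(\int_0^1e^{f_\omega f_{\omega'}}\Big)^T\le\exp\Big(\frac{T^2\theta^4}{2J}+CT\theta^4\Big)\le e^{Cc_2^4}.$$
For small $c_2$, both $Q_1$ and $Q_2$ are within total variation distance $\eta$ of $Q_0$. □

### Proof of Theorem 4.1

For the upper bound, take $\mathcal H=\{H:|H|<K_0\}$. Then (A.1) bounds $\mathbb P(\widehat K_0\ne K_0)$. If $d'\ge1$, the space $V_G+V_H$ has codimension at least $n-2K+2=d'$. The space $V_G$ has codimension at least $n-K=d'+K-2\ge d'+1$. The proof of (3.3) therefore applies with $d'$ in place of $d$.

For the lower bound, repeat the proof of (3.2) with (N) and $d'$ for the second term. For the first term, compare $Q_0$ with $Q_1$. These have $K-1$ and $K$ classes whenever $K\le n$. □

### Proof of Proposition 5.1

Carry out construction (P) for $q$ individuals, and give all $\ell$ individuals with the same shift the same curve. Every class then has at least $\ell$ members. Inequality (A.3) holds with $nT=q\ell T$. The argument for the second term of (3.1) thus applies with $(q,\ell T)$ in place of $(n,T)$, and so does the proof of Theorem 3.1(i). □

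## Appendix B

For $j\ge1$ and a non-zero subspace $V$, let
$$b_j(V)=\max\big\{n^{-1/2}\operatorname{dist}(z_j,V),\ \min(1,j\delta)\big\}\in[0,1].$$
Inequalities between matrices refer to quadratic forms.

**Lemma B.1.** *Under (A1)–(A3), the following hold.*

*(i) $A_j\le\mathbf I$, $D_{jr}^*MD_{jr}\le CA_j$ and $\lambda_j(V)\ge c\,b_j(V)^2$. For $\delta=0$, the kernel of $A_j$ is $\mathbb Cz_j$.*

*(ii) $\mathbb E\xi_{j,b}=A_jm[j]$, and for all $v_1,\dots,v_J\in\mathbb C^n$,*
$$\operatorname{Var}\Big(\sum_jv_j^*\xi_{j,b}\Big)\le\frac{4n}N\sum_jv_j^*A_jv_j.$$

**Proof.** (i) Let $\zeta=(e_{-j}(a_i+\delta U_{i,2r}))_i$. The common factor cancels in $D_{jr}^*MD_{jr}=\mathbf I-\zeta\zeta^*/n$, which is a projection. Put $\varphi=\{\sin(\pi j\delta)/(\pi j\delta)\}^2$, with $\varphi=1$ for $\delta=0$. Then $\mathbb E\zeta\zeta^*=\varphi z_jz_j^*+(1-\varphi)\mathbf I$, so that
$$v^*A_jv=\varphi\operatorname{dist}(v,\mathbb Cz_j)^2+(1-\varphi)(1-1/n)|v|^2.$$
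This identifies the kernel for $\delta=0$. Since $|v|\ge\operatorname{dist}(v,\mathbb Cz_j)$ and $1-\varphi\ge c\min(1,j\delta)^2$, it also gives
$$v^*A_jv\ge c\big\{\operatorname{dist}(v,\mathbb Cz_j)^2+\min(1,j\delta)^2|v|^2\big\}. \tag{B.1}$$
The minimum of $\operatorname{dist}(v,\mathbb Cz_j)^2$ over unit vectors of $V$ is $\operatorname{dist}(z_j,V)^2/n$. This proves the bound on $\lambda_j(V)$.

Finally, $|\zeta-z_j|\le\pi\sqrt n\min(1,j\delta)$ implies
$$\operatorname{dist}(v,\mathbb C\zeta)\le\operatorname{dist}(v,\mathbb Cz_j)+\pi\min(1,j\delta)|v|.$$
Together with (B.1), this gives $D_{jr}^*MD_{jr}\le CA_j$.

(ii) The pairs $(\widetilde X_r,\widetilde Y_r)$ are i.i.d., with $\mathbb E[\widetilde Y_r\mid\widetilde X_r]=Mm(\widetilde X_r)$ and $\mathbb E[|\widetilde Y_r|^2\mid\widetilde X_r]\le4n$. For $j'\ne j$, integrating over $F_{2r}$ shows that $\mathbb E[D_{jr}^*MD_{j'r}]=0$. Since $m(\widetilde X_r)=\sum_{j'\in\mathbb Z}D_{j'r}m[j']$ in mean square, the formula for the mean follows.

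For the variance, write
$$\sum_jv_j^*D_{jr}^*\widetilde Y_r=\Big(M\sum_jD_{jr}v_j\Big)^*\widetilde Y_r.$$
Its second absolute moment is at most $4n\,\mathbb E|M\sum_jD_{jr}v_j|^2=4n\sum_jv_j^*A_jv_j$. □

**Lemma B.2.** *Under (A1)–(A3), there is an event $\mathcal A$, determined by block $\mathcal B_0$, with $\mathbb P(\mathcal A^c)\le C(J_4/T+1/\tau)$, on which the following hold for all $V\in\mathcal V$.*

*(i) $\lambda_j(V)/2\le\widehat\lambda_j(V)\le C\lambda_j(V)$ for $1\le j\le J_4$.*

*(ii) Suppose that $V\supseteq V_G$, $J\le J_4$ and $\lambda_j(V)>0$ for $1\le j\le J$. Then for $b=1,2$ and all $v_1,\dots,v_J\in\mathbb C^n$,*
$$\mathbb E_0\Big|\sum_{j=1}^Jv_j^*\big(\widehat m_{j,b}(V)-m[j]\big)\Big|^2\le\frac{C\tau}N\sum_{j=1}^J\frac{|v_j|^2}{\widehat\lambda_j(V)}.$$

**Proof.** The upper bound in (i) follows from Lemma B.1(i). The lower bound is trivial if $\lambda_j(V)=0$, and in that case we set $R_j=0$. Otherwise, let
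$$R_j=\Gamma_j(V)^{1/2}(\widehat A_j-A_j)\Gamma_j(V)^{1/2}.$$
We have $\Gamma_j(V)^{1/2}A_j\Gamma_j(V)^{1/2}=\Pi_V$. By Lemma B.1(i), $R_j$ is thus an average of $N$ centred i.i.d. matrices of norm at most $C$, and $\mathbb E\|R_j\|^2\le C/N$.

Let $\mathcal A$ be the event that, for all $V\in\mathcal V$,
$$\max_{j\le J_4}\|R_j\|\le\frac12,\qquad\sum_{j\le J_4}\|R_j\|^2|m[j]|^2\le\frac\tau N.$$
Since $\sum_j|m[j]|^2\le n$, Markov's inequality gives the probability bound. If $\lambda_j(V)>0$, then for $v,w\in V$,
$$|w^*(\widehat A_j-A_j)v|\le\|R_j\|\,(w^*A_jw)^{1/2}(v^*A_jv)^{1/2}.$$
On $\mathcal A$, we therefore have $\widehat A_j\ge A_j/2$ on $V$, which proves (i).

For (ii), put $w_j=\widehat\Gamma_j(V)v_j\in V$. Then
$$w_j^*A_jw_j\le2w_j^*\widehat A_jw_j\le2|v_j|^2/\widehat\lambda_j(V).$$
Since $m[j]\in V$, we have $v_j^*m[j]=w_j^*\widehat A_jm[j]$. The sum in (ii) thus equals
$$\sum_jw_j^*(\xi_{j,b}-A_jm[j])+\sum_jw_j^*(A_j-\widehat A_j)m[j].$$
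By Lemma B.1(ii), the first term has conditional second moment at most $(4n/N)\sum_jw_j^*A_jw_j$. By the Cauchy–Schwarz inequality and $A_j\le\mathbf I$, the squared modulus of the second is at most $(\tau/N)\sum_jw_j^*A_jw_j$. □

The next lemma shows that the curves need not be periodic.

**Lemma B.3.** *There is a constant $C_0$, depending only on $s$, with the following property. If $f$ is a difference of two members of $\mathcal F_s$, $\beta=\|f\|_2>0$ and $J\ge C_0\beta^{-1/s}$, then $\sum_{j=1}^J|f[j]|^2\ge\beta^2/4$.*

**Proof.** The Sobolev interpolation inequality on $(0,1)$ states that $\|f'\|_2\le C\|f\|_2^{1-1/s}\|f\|_{W^{s,2}}^{1/s}$ (Adams and Fournier, 2003, Theorem 5.2). Thus $\|f'\|_2\le C\beta^{1-1/s}$. Since $f$ has a zero, $\|f\|_\infty^2\le2\|f\|_2\|f'\|_2\le C\beta^{2-1/s}$.

Integration by parts gives $2\pi\sqrt{-1}\,jf[j]=f(0)-f(1)+f'[j]$. Hence
$$\sum_{j>J}|f[j]|^2\le C\big(\beta^{2-1/s}J^{-1}+\beta^{2-2/s}J^{-2}\big)\le\beta^2/4$$
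for large $C_0$. As $f$ is real with mean zero, $\sum_{j\ge1}|f[j]|^2=\beta^2/2$. □

For the last lemma, let $a$ be uniform on $[0,1)^n$. If $W\in\mathcal V$ has codimension at least $p\ge1$, then
$$\mathbb P\big(\operatorname{dist}(z_j,W)\le u\big)\le Cu^p\qquad(j\ge1,\ u>0). \tag{B.2}$$
To see this, enlarge $W$ to codimension exactly $p$. It then has the form $\{v:v_I=\Phi v_{I^c}\}$ for a set $I$ of $p$ coordinates and a matrix $\Phi$. Given the coordinates of $z_j$ outside $I$, the event in (B.2) confines each coordinate in $I$ to a disc of radius $(1+\|\Phi\|)u$. The coordinates of $z_j$ are independent and uniform on the unit circle, so (B.2) follows.

**Lemma B.4.** *Let $V\subseteq W$ belong to $\mathcal V$. Suppose that either $d=0$, or $d\ge1$ and $W$ and $V$ have codimension at least $d$ and $d+1$, respectively. For each $\eta\in(0,1)$, $J\ge1$ and $\delta\in[0,1]$, with probability at least $1-\eta$,*
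$$\Xi_J(V,W)\le C_\eta\big(\sqrt J+\min\{J^{2/d},\delta^{-2/(d+1)}\}\big),$$
*where $J^{2/0}=\infty$ and $C_\eta$ depends only on $n$ and $\eta$.*

**Proof.** By Lemma B.1(i), we may replace $\lambda_j$ by $b_j^2$. For $d=0$, the claim follows from $b_j\ge\min(1,j\delta)$ and $\sum_{j\le J}\min(1,j\delta)^{-4}\le J+C\delta^{-4}$.

Let $d\ge1$, and define
$$\nu(u)=u^d\min(J,u/\delta),\qquad u_0=\max\{J^{-1/d},\delta^{1/(d+1)}\}\le1,$$
so that $\nu(u_0)=1$. For $u<1$, the inequality $b_j\le u$ requires $j\le u/\delta$. Hence (B.2) gives
$$\mathbb E\,\#\{j\le J:b_j(W)\le u\}\le C\nu(u),\qquad\mathbb E\,\#\{j\le J:b_j(V)\le u\}\le Cu\,\nu(u). \tag{B.3}$$
For $0<\epsilon<1$, we have $\nu(\epsilon u_0)\le\epsilon$. With probability at least $1-C\epsilon$, therefore,
$$b_j(V)\ge b_j(W)>\epsilon u_0\qquad\text{for all }j\le J. \tag{B.4}$$
On this event, the maximum in $\Xi_J$ is at most $C\epsilon^{-2}u_0^{-2}$.

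To bound the sum, we first note that
$$\nu(u)\le(J+u_0^{-4})u^4\qquad(u_0\le u\le1). \tag{B.5}$$
For $d\ge4$, this follows from $\nu(u)\le Ju^d$. For $d\le3$, it follows from $\nu(u)\le(u/u_0)^{d+1}\le(u/u_0)^4$.

Put $x_j=\max(b_j(W),u_0)$ and $y_j=\max(b_j(V),u_0)$. On the event (B.4), Young's inequality with exponents $9/5$ and $9/4$ gives
$$b_j(W)^{-2}b_j(V)^{-2}\le\epsilon^{-4}x_j^{-2}y_j^{-2}\le\epsilon^{-4}\big(x_j^{-18/5}+y_j^{-9/2}\big).$$
For $b\in[0,1]$ and $p>0$,
$$\max(b,u_0)^{-p}=1+p\int_{u_0}^1u^{-p-1}1(b\le u)\,du.$$
Combining this identity with (B.3) and (B.5), we obtain
$$\mathbb E\sum_{j=1}^J\big(x_j^{-18/5}+y_j^{-9/2}\big)\le2J+C(J+u_0^{-4})\int_0^1\big(u^{-3/5}+u^{-1/2}\big)\,du\le C(J+u_0^{-4}).$$
Choose $\epsilon$ so that (B.4) fails with probability at most $\eta/2$, and apply Markov's inequality to the last sum. With probability at least $1-\eta$, this gives $\Xi_J(V,W)\le C_\eta(\sqrt J+u_0^{-2})$, which is the claim. □

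## References

Adams, R. A. and Fournier, J. J. F. (2003). *Sobolev spaces*, 2nd ed. Amsterdam, Academic Press.

Bonhomme, S. and Manresa, E. (2015). Grouped patterns of heterogeneity in panel data. *Econometrica*, **83** 1147–1184.

De Canditiis, D. and Pensky, M. (2006). Simultaneous wavelet deconvolution in periodic setting. *Scandinavian Journal of Statistics*, **33** 293–306.

Donoho, D. L. and Elad, M. (2003). Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell^1$ minimization. *Proceedings of the National Academy of Sciences*, **100** 2197–2202.

Dzemski, A. and Okui, R. (2020). Convergence rate of estimators of clustered panel models with misclassification. arXiv:2008.04708.

Holford, T. R. (1983). The estimation of age, period and cohort effects for vital rates. *Biometrics*, **39** 311–324.

Ingster, Yu. I. (1993). Asymptotically minimax hypothesis testing for nonparametric alternatives, I–III. *Mathematical Methods of Statistics*, **2**.

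Johnstone, I. M. and Raimondo, M. (2004). Periodic boxcar deconvolution and Diophantine approximation. *Annals of Statistics*, **32** 1781–1804.

Kim, I. and Ramdas, A. (2024). Dimension-agnostic inference using cross U-statistics. *Bernoulli*, **30** 683–711.

Laurent, B., Loubes, J.-M. and Marteau, C. (2012). Non asymptotic minimax rates of testing in signal detection with heterogeneous variances. *Electronic Journal of Statistics*, **6** 91–122.

Okubo, S. (2026). Panel conditioning in fixed-effects models: identification and bias propagation. arXiv:2609.28871.

Pensky, M. and Sapatinas, T. (2011). Multichannel boxcar deconvolution with growing number of channels. arXiv:1102.2298.

Rücker, M., Vogt, M. and Linton, O. (2026). High-dimensional panel data models with interactive fixed effects: beyond the linear case. arXiv:2608.02055.

Su, L., Shi, Z. and Phillips, P. C. B. (2016). Identifying latent structures in panel data. *Econometrica*, **84** 2215–2264.

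Vogt, M. and Linton, O. (2015). Classification of nonparametric regression functions in heterogeneous panels. cemmap working paper CWP06/15.

Vogt, M. and Linton, O. (2017). Classification of non-parametric regression functions in longitudinal data models. *Journal of the Royal Statistical Society B*, **79** 5–27.

Vogt, M. and Linton, O. (2020). Multiscale clustering of nonparametric regression curves. *Journal of Econometrics*, **216** 305–325.
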